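# What Does Symmetrizing Cost? Coefficient-Budget Separations on Every Rooted Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial filter can recover depth in a tree from a marker at the root, but the size of its coefficients depends on whether the walk keeps edge direction. A recent theorem shows that, on the complete binary tree of height $H$, coefficient norm $O(H)$ suffices for the directed walk and $2^H/6$ is necessary for the undirected walk. We strengthen it in three ways. First, the separation holds on *every* rooted tree. For each fixed error in $(0,1/2)$, the directed optimum is $(1+o(1))H$ and the undirected optimum is at least $e^{cH}$, even on a path. Second, on the complete binary tree we determine the exact exponential rate of the undirected optimum. It is $\rho=4.3612\ldots$ at every fixed error. Outside a discrete set of errors, our upper and lower bounds agree within a constant factor. Third, when a filter is measured by its supremum on $[-1,1]$, which does not depend on a basis, the binary-tree optimum at error below $1/2$ is $\Theta(2^{H/2})$. None of the lower bounds restricts the degree.

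## 1 Introduction

Polynomial graph filters combine powers of a propagation operator with learned coefficients (Defferrard et al., 2016; Chien et al., 2021). The operator is usually built after edge directions have been removed. Even when the target remains representable, this step can make the required coefficients much larger.

Anonymous (2027, Theorem 4) measured this effect on the complete binary tree of height $H$, with a root marker as input and depth as target. At uniform error $1/4$, the self-looped directed walk needs monomial coefficient norm $O(H)$, and the undirected walk needs at least $2^H/6$. The proof uses the symmetry of the levels and the dilution of the marker over exponentially many nodes. That paper gives no undirected upper bound, and its linear programs for $H\le12$ grow by about $3.3$ per level. **This leaves open how large the separation is, and whether it depends on branching at all.**

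We answer both questions. Our contributions are:

1. **A separation on every rooted tree.** The undirected budget is at least exponential in the height, with no assumption on shape, size or degrees. The directed budget is asymptotic to $H$ (Theorem 1).
2. **The exact rate on binary trees.** We replace the base $2$ by $\rho=4.3612\ldots$ and prove a matching upper bound. Apart from a discrete set of tolerances, we also characterize the polynomial factor (Theorem 2).
3. **A bound for other bases.** On the binary tree, the smallest possible supremum of the frequency response is $\Theta(2^{H/2})$. Chebyshev and Bernstein coefficients must therefore also be exponentially large in total (Theorem 3).

## 2 Related Work

**Direction and over-squashing.** The closest result is Theorem 4 of Anonymous (2027), whose setting we keep. Our directed upper bound uses that paper's filter with an earlier truncation. Its lower bound is a form of over-squashing (Alon & Yahav, 2021). Our Theorem 1 also covers trees with no growth in volume. Bianchi (2026) gives general conditioning and cancellation bounds for filters, and observes that monomial filters are harder to fit than Chebyshev filters on a path task. We bound the coefficients of every filter that solves a specified task.

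**Control energy.** Filter coefficients can be read as a control signal applied at the root. Pasqualetti et al. (2014) and Olshevsky (2016) show that clustered eigenvalues force large control energy, and Olshevsky notes the contrast with the shift matrix of a directed path. Those bounds concern the hardest target, reached exactly. They do not give a bound for a prescribed target when a constant error is allowed at every node.

**Analytic tools.** For Theorem 1 we expand a spectral cutoff in Chebyshev polynomials and use finite propagation speed, following Cheeger et al. (1982) and Carne (1985). The cutoff comes from the sinc-product construction of Ingham (1934). For Theorem 2 we pair the filter with a Blaschke product, multiplied by a polynomial that vanishes where the phase degenerates. This device is due to Szehr & Zarouf (2017), who apply it to a power of one Blaschke factor. Our polynomial exponent is defined by a multiple-root problem of the kind studied by Beaucoup et al. (1998).

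## 3 Preliminaries

**Trees and walks.** Let $\mathcal T$ be a finite tree with root $o$, height $H\ge2$, depth function $d$ and parent map $\mathrm{pa}$. Write $\mathrm{Bin}_H$ for the complete binary tree. The input is $b=\mathbf 1-e_o$.

The directed walk $P$ stays in place or moves to the parent, each with probability $1/2$, and is absorbed at $o$. The undirected walk $P_{\rm sym}$ moves from $u$ to a uniform choice among $u$ and its neighbors. It is self-adjoint in $\ell^2(w)$, where $w(u)=\deg(u)+1$.

**Coefficient budgets.** For a real polynomial $q(x)=\sum_k\gamma_kx^k$, put $\|\gamma\|_1=\sum_k|\gamma_k|$. Define

$$B_{\rm sym}(\mathcal T,\varepsilon)=\inf\big\{\|\gamma\|_1:\ \|q(P_{\rm sym})b+c\mathbf 1-d\|_\infty\le\varepsilon\text{ for some }c\in\mathbb R\big\}.$$

The degree is unrestricted, and $\inf\emptyset=\infty$. We call a polynomial satisfying the constraint *feasible*. The budget $B_{\rm dir}$ is defined in the same way with $P$.

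**The edge operator.** Index each edge by its lower endpoint and set $(\nabla f)(u)=f(u)-f(\mathrm{pa}\,u)$. Edge functions carry the unweighted inner product. The adjoint of $\nabla$ is

$$(\nabla^*y)(u)=\frac1{w(u)}\Big(y(u)-\sum_{v:\,\mathrm{pa}\,v=u}y(v)\Big),\qquad y(o):=0,$$

and $P_{\rm sym}=I-\nabla^*\nabla$. The symmetric matrix $M=I-\nabla\nabla^*$ couples only edges that share a node. It satisfies $\nabla P_{\rm sym}=M\nabla$ and $\nabla^*M=P_{\rm sym}\nabla^*$. Since $\nabla d=\mathbf 1$, every feasible $q$ satisfies

$$D:=q(M)\nabla b\in[1-2\varepsilon,\,1+2\varepsilon]\quad\text{on every edge.}\tag{1}$$

Constants below may depend on $\varepsilon$, but never on the tree or the filter.

## 4 The Separation Theorems

### 4.1 Direction helps on every rooted tree

We first consider errors below $1/2$, for which rounding the output recovers depth.

**Theorem 1 (Separation on every tree).** *Fix $0<\varepsilon<1/2$. There are $c>0$ and $H_0$ such that every rooted tree $\mathcal T$ of height $H\ge H_0$ satisfies*

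(i) $\;H-2\varepsilon\le B_{\rm dir}(\mathcal T,\varepsilon)\le H+2\sqrt{H\log H}+1$;

(ii) $\;B_{\rm sym}(\mathcal T,\varepsilon)\ge e^{cH}$.

*Proof sketch.* Part (i) follows from concentration of the absorption time. For (ii), a branch with exponentially many leaves forces an exponential budget by an energy estimate. Otherwise we find a deep subtree above which the number of leaves grows slowly. Let $a$ indicate its leaf edges. The part of $a$ with spectrum near $1$ has small $\ell^1$ norm, so by (1) the rest of $a$ has a large inner product with $D$. But this remainder is exponentially damped before it reaches the root. Appendix A.2 gives the details. □

Theorem 1 shows that dilution is not needed for the separation. It also changes the dependence on the number $n$ of nodes. The bound $2^H/6$ is linear in $n$, whereas on a path rooted at one end the two budgets are $(1+o(1))n$ and $e^{\Omega(n)}$. By the next theorem, (ii) is optimal up to the value of $c$.

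### 4.2 The exact rate on complete binary trees

Put

$$x_0=\frac{1-2\sqrt2}{4},\qquad \rho=\frac{15+2\sqrt2+\sqrt{161+92\sqrt2}}{8}=4.3612\ldots$$

Define polynomials by $F_0=1$, $F_1=2x$ and $F_{n+1}=(2x-\tfrac12)F_n-\tfrac12F_{n-1}$. For a bounded real sequence $\eta$, let

$$U_\eta(x)=\sum_{n\ge0}(1+\eta_n-\eta_{n+1})F_n(x).$$

Let $\kappa(\varepsilon)$ be the largest order of vanishing of $U_\eta$ at $x_0$ over all $\|\eta\|_\infty\le\varepsilon$. This integer is finite (Lemma 3), nondecreasing in $\varepsilon$, and independent of $H$. Write $\kappa(\varepsilon^-)$ for its left limit, with $\kappa(0^-)=0$.

**Theorem 2 (Sharp coefficient budget).** *For every $\varepsilon\ge0$ there are $c,C>0$ such that, for all large $H$,*

$$c\,\frac{\rho^H}{H^{1+2\kappa(\varepsilon)}}\ \le\ B_{\rm sym}(\mathrm{Bin}_H,\varepsilon)\ \le\ C\,\frac{\rho^H}{H^{1+2\kappa(\varepsilon^-)}}.$$

*In particular, $B_{\rm sym}(\mathrm{Bin}_H,\varepsilon)^{1/H}\to\rho$ for every $\varepsilon$. The two bounds have the same order except at the jumps of $\kappa$, of which each bounded interval contains finitely many. For $\varepsilon<\frac32(17-12\sqrt2)=0.0441\ldots$, the budget is $\Theta(\rho^H/H)$.*

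*Proof sketch.* Once the error $\eta_n$ at distance $n$ from the leaves is fixed, the problem becomes interpolation at $H$ eigenvalues. After division by the Blaschke product of these eigenvalues, the residues are approximately the values of $U_\eta$ times positive weights. The weights have total mass $\Theta(\rho^HH^{-3/2})$ and concentrate within $O(1/H)$ of $x_0$. A zero of order $k$ at $x_0$, perturbed to cancel $k$ moments, saves a factor $H^{2k}$. Passing to the $\ell^1$ norm costs $\sqrt H$. Appendices A.3 and A.4 give the details. □

At $\varepsilon=1/4$, the budget is thus $\rho^H$ up to a polynomial factor. The growth of about $3.3$ per level reported for small heights is not the limiting rate.

### 4.3 Changing the polynomial basis

**Theorem 3 (Basis-independent budget).** *Fix $0\le\varepsilon<1/2$. On $\mathrm{Bin}_H$, every feasible $q$ satisfies $\max_{[-1,1]}|q|\ge(1-2\varepsilon)\sqrt{2^H-1}$. For all large $H$, some $q$ with zero error satisfies $\max_{[-1,1]}|q|=O(2^{H/2})$.*

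The lower bound passes to the $\ell^1$ coefficient norm in any basis bounded by $1$ on $[-1,1]$. The theorem is proved in Appendix A.5.

## 5 Limitations

(i) *Asymptotic bounds.* The constant $c$ in Theorem 1 is small and not optimized. At small heights the explicit bound $2^H/6$ remains useful. (ii) *The polynomial factor.* We prove $1\le\kappa(1/4)<\infty$, but do not evaluate $\kappa(1/4)$ or exclude a jump at $1/4$. Neither point affects the rate $\rho$. (iii) *Scope.* Theorem 1 concerns the monomial basis. All results concern scalar filters on the root-marking input, and make no claim about training.

## 6 Conclusion

On every rooted tree, removing direction raises the coefficient budget for depth from linear to at least exponential in the height. On complete binary trees the exact rate is $4.3612\ldots$ per level, and any fixed error tolerance saves only a polynomial factor.

## A Proofs

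### A.1 The edge operator

The *subtree* $S$ of a node $u\ne o$ consists of $u$ and its descendants. We also read $S$ as a set of edges, which includes the edge from $u$ to its parent. Distances between edges are taken in the line graph.

**Lemma 1.** *Let $S$ be the subtree of $u\neq o$.*

(a) *The spectra of $P_{\rm sym}$ and $M$ lie in $[-\frac12,1]$.*

(b) *For every edge function $y$, $\ \|\mathbf 1_SMy\|_2\le\|\mathbf 1_Sy\|_2+|(\nabla^*y)(\mathrm{pa}\,u)|$.*

(c) *If $\mathrm{pa}\,u=o$, then $\|\mathbf 1_SM^k\nabla b\|_2\le4$ for all $k\ge0$.*

(d) *If $S$ has $N$ leaves, at most $4(t+1)N$ of its edges lie within distance $t$ of its leaf edges.*

*Proof.* (a) For $v\ne o$ put $s_v=f(v)+f(\mathrm{pa}\,v)$. Cauchy–Schwarz gives
$$(\nabla f)(v)^2=(2f(v)-s_v)^2\le3\big(2f(v)^2+s_v^2\big).$$
Also $2\sum_vf(v)^2+\sum_{v\neq o}s_v^2=2\|f\|_w^2-\|\nabla f\|_2^2$. Summing gives $\|\nabla f\|_2^2\le\frac32\|f\|_w^2$, which proves (a).

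(b) Let $\nabla_S$ be the restriction of $\nabla$ to functions supported on $S$. Then
$$\mathbf 1_SMy=(I-\nabla_S\nabla_S^*)\mathbf 1_Sy+(\nabla^*y)(\mathrm{pa}\,u)\,e_u.$$
Since $\|\nabla_S\|^2\le\frac32$, the operator $I-\nabla_S\nabla_S^*$ is a contraction.

(c) Let $\mu$ be the spectral probability measure of $P_{\rm sym}$ at $o$. Then
$$(\nabla^*M^k\nabla b)(o)=\big((I-P_{\rm sym})P_{\rm sym}^kb\big)(o)=-\int(1-x)x^k\,d\mu(x).$$
On $[-\frac12,1]$ we have $\sum_k(1-x)|x|^k\le3$. Now iterate (b), starting from $\|\mathbf 1_S\nabla b\|_2=1$.

(d) Split $S$ into maximal paths whose interior nodes have exactly one child. The lower end of each path is a leaf or has at least two children, so there are fewer than $2N$ paths. An edge within distance $t$ of a leaf edge is within distance $t$ of an end edge of its own path. Each path contains at most $2(t+1)$ such edges. □

### A.2 Proof of Theorem 1

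**The directed walk.** Each $P^kb$ takes values in $[0,1]$. The outputs at the root and at a deepest leaf must differ by at least $H-2\varepsilon$, so $\|\gamma\|_1\ge H-2\varepsilon$.

For the upper bound, $(P^kb)(v)=\Pr[\mathrm{Binomial}(k,\frac12)<d(v)]$. These probabilities sum over $k$ to the mean absorption time $2d(v)$. Take $q=\frac12\sum_{k<K}x^k$ with $K=2H+\lceil4\sqrt{H\log H}\rceil$. By Hoeffding's inequality, the omitted term with $k=2H+j$ is at most $e^{-j^2/(2k)}$. This is at most $H^{-2}$ if $j\le2H$, and at most $e^{-j/4}$ otherwise. The error is therefore $O(1/H)$, and $\|\gamma\|_1=K/2$. This proves (i).

**A spectral cutoff.** Let $T_t$ be the Chebyshev polynomial with $T_t(\cos\theta)=\cos t\theta$.

**Lemma 2.** *Let $0<\alpha\le\frac1{10}$ and $\nu=(\alpha/e)^{3/2}$. There is a function $\psi=\sum_{t\ge0}c_tT_t$ from $[-1,1]$ to $[0,1]$ such that $\psi(\cos\theta)=1$ for $|\theta|\le5\alpha$, $\psi(\cos\theta)=0$ for $15\alpha\le|\theta|\le\pi$, and*
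$$|c_t|\le2\alpha^{-2}t^{-3}\exp\big(-\nu\min(t,H)^{3/2}/\sqrt H\big)\qquad(t\ge1).$$

*Proof.* Set $\alpha_j=\alpha H^{-1/3}j^{-2/3}$ for $1\le j\le H$, and $\alpha_{H+1}=\alpha_{H+2}=\alpha$. Let $\xi$ be a sum of independent variables uniform on $[-\alpha_j,\alpha_j]$. Then $|\xi|\le5\alpha$. Define $\psi(\cos\theta)=\Pr[|\theta-\xi|\le10\alpha]$ for $|\theta|\le\pi$. It takes the stated values, and
$$c_t=\frac{2\sin(10\alpha t)}{\pi t}\prod_{j=1}^{H+2}\frac{\sin\alpha_jt}{\alpha_jt}.$$
The last two factors contribute at most $(\alpha t)^{-2}$. Each factor with $j\le\nu\min(t,H)^{3/2}/\sqrt H$ has $\alpha_jt\ge e$, and hence modulus at most $1/e$. The bound follows since $2e/\pi<2$. □

We now prove (ii). Fix $\alpha\le\frac1{10}$, sufficiently small in terms of $\varepsilon$ as specified in Step 3. Put
$$t_0=\lceil\alpha^{-3/2}\rceil,\qquad\delta=\min(1/t_0,\ \nu^2/9),\qquad K=\lfloor H/5\rfloor.$$
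Assume $H\ge20$ and $K>t_0$. Let $q$ be feasible, with $D$ as in (1).

**Step 1: choosing a subtree.** Fix a deepest leaf. For $0\le j\le H-1$, let $S_j$ be the subtree of its $j$-th ancestor, and let $N_j$ be the number of leaves of $S_j$. By (1) and Lemma 1(c),
$$(1-2\varepsilon)\sqrt{N_{H-1}}\le\|\mathbf 1_{S_{H-1}}D\|_2\le4\|\gamma\|_1.$$
This proves (ii) if $N_{H-1}\ge e^{\delta H/4}$, so assume the opposite.

Let $n$ be the largest index with $N_n\ge e^{\delta n^2/H}$. It exists because $N_0=1$, and our assumption gives $n<H/2$. Write $N=N_n$. By maximality,
$$N_{n+t}\le N e^{\delta(2nt+t^2)/H}\qquad(0\le t\le K).$$

Let $A$ be the set of leaves of $S_n$, and let $a=\nabla\mathbf 1_A$ be the indicator of their edges. If $p$ has degree at most $t\le K$, then $p(M)a$ is supported on edges of $S_{n+t}$ within distance $t$ of a leaf edge of $S_{n+t}$. Lemma 1(d) and Cauchy–Schwarz give
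$$\|p(M)a\|_1\le2\sqrt{(t+1)N}\;e^{\delta(2nt+t^2)/(2H)}\,\|p(M)a\|_2.\tag{2}$$

**Step 2: growth of the Chebyshev terms.** We claim that
$$\|T_t(M)a\|_1\le4\sqrt t\,N\exp\big(\nu t^{3/2}/\sqrt H\big)\qquad(1\le t\le K).\tag{3}$$
Note that $\|T_t(M)a\|_2\le\|a\|_2=\sqrt N$.

Suppose first that $\log N\le4t$. Then $\delta n^2/H\le4t$, so $\delta n/H\le2\sqrt{\delta t/H}$. The exponent in (2) is at most $3\sqrt\delta\,t^{3/2}/\sqrt H$, and (3) follows.

Suppose instead that $\log N>4t$. By Lemma 1(d), the part of $T_t(M)a$ inside $S_n$ has $\ell^1$ norm at most $2\sqrt{t+1}\,N$. To bound the rest, let $y$ vanish on $S_n$ and satisfy $\|y\|_\infty\le1$. Then
$$\|\nabla^*M^jy\|_\infty=\|P_{\rm sym}^j\nabla^*y\|_\infty\le1,$$
so Lemma 1(b) gives $\|\mathbf 1_{S_n}M^jy\|_2\le j$. By the Chebyshev recurrence, the absolute values of the coefficients of $T_t$ sum to at most $3^t$. Hence
$$|\langle T_t(M)a,y\rangle|=|\langle a,T_t(M)y\rangle|\le\sqrt N\,t3^t\le\sqrt N e^{2t}\le N.$$
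The part outside $S_n$ thus has $\ell^1$ norm at most $N$, and (3) follows again.

**Step 3: the low-frequency part is small.** Let $\psi_t=\sum_{j\le t}c_jT_j$. Since $w=2$ on leaves,
$$\|\psi(M)a\|_2^2=\big\langle\mathbf 1_A,(I-P_{\rm sym})\psi(P_{\rm sym})^2\mathbf 1_A\big\rangle_w\le2N(1-\cos15\alpha)\le(15\alpha)^2N.$$
Lemma 2 gives $\sup|\psi-\psi_{t_0}|\le\alpha^{-2}t_0^{-2}\le\alpha$. Therefore $\|\psi_{t_0}(M)a\|_2\le16\alpha\sqrt N$.

Apply (2) to $\psi_{t_0}$, where the exponent is at most $\delta t_0\le1$. Apply (3) and Lemma 2 to the terms with $t_0<t\le K$, where the exponential factors cancel. This gives
$$\|\psi_K(M)a\|_1\le32e\,\alpha\sqrt{t_0+1}\,N+8\alpha^{-2}N\sum_{t>t_0}t^{-5/2}\le C_0\alpha^{1/4}N$$
with an absolute constant $C_0$. Choose $\alpha$ so that $C_0\alpha^{1/4}\le(1-2\varepsilon)/4$, and set $R=1-\psi_K$. By (1), $\langle a,D\rangle\ge(1-2\varepsilon)N$ and $\|D\|_\infty\le2$. Hence
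$$\langle R(M)a,D\rangle\ge\tfrac12(1-2\varepsilon)N.\tag{4}$$

**Step 4: the remainder is damped.** The left side of (4) equals $\sum_k\gamma_k\langle M^kR(M)a,\nabla b\rangle$.

For $k\le K$, the vector $M^kR(M)a$ is supported in $S_{n+2K}\subseteq S_{H-2}$. This set contains no edge at the root, so the term is zero. For $k>K$, Lemma 1(a) and (c) give
$$|\langle M^KR(M)a,\,M^{k-K}\nabla b\rangle|\le4\sqrt N\max_{[-1/2,1]}|x^KR(x)|.$$
Write $R=(1-\psi)+(\psi-\psi_K)$. Since $\cos5\alpha>\frac12$, the maximum is at most
$$(\cos5\alpha)^K+\alpha^{-2}K^{-2}e^{-\nu K^{3/2}/\sqrt H}.$$
For large $H$ this is at most $e^{-c'H}$, where $c'>0$ depends only on $\alpha$. Comparing with (4) gives $\|\gamma\|_1\ge\frac18(1-2\varepsilon)e^{c'H}$. This proves (ii). □

### A.3 Interpolation on the binary tree

Put $r=1/\sqrt2$ and $x(\theta)=\frac14-r\cos\theta$. The interval $J=x([0,\pi])$ lies in $(-1,1)$ and has left endpoint $x_0$. The recurrence for $F_n$ gives
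$$F_n(x(\theta))=(-r)^n\,\frac{\sin(n+1)\theta-r\sin n\theta}{\sin\theta}.\tag{5}$$
Allowing $|\operatorname{Im}\theta|\le1/20$ shows that $|F_n|\le C(3/4)^n$ on a complex neighborhood of $J$. The functions $U_\eta$ with $\|\eta\|_\infty\le\varepsilon$ are therefore analytic and uniformly bounded there.

**Lemma 3.** *The number $\kappa=\kappa(\varepsilon)$ is finite, and $\max_{l\le\kappa}|U_\eta^{(l)}(x_0)|\ge c>0$ uniformly over $\|\eta\|_\infty\le\varepsilon$. Moreover, $\kappa(\varepsilon)=0$ exactly when $\varepsilon<\frac32(17-12\sqrt2)$.*

*Proof.* Suppose that $U_\eta\equiv0$, and put $u_n=(-r)^n(1+\eta_n-\eta_{n+1})$. Comparing sine coefficients using (5) gives $u_n=ru_{n+1}$ for all $n$. Since $u_n\to0$, all $u_n$ vanish. Then $\eta_n=\eta_0+n$, which contradicts boundedness.

The cube $[-\varepsilon,\varepsilon]^{\mathbb N}$ is compact in the product topology, and each $U_\eta^{(l)}(x_0)$ is continuous on it. The sets on which the order of vanishing is at least $k$ are closed and nested, and their intersection is empty. One of them is therefore empty, so $\kappa<\infty$. The uniform lower bound also follows from compactness.

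Finally, $F_n(x_0)=(-r)^n(n+1-rn)$. With $F_{-1}=0$ we have $U_\eta=\sum F_n+\sum\eta_n(F_n-F_{n-1})$, and
$$\sum_nF_n(x_0)=\frac{3}{2(1+r)^2},\qquad\sum_n|F_n(x_0)-F_{n-1}(x_0)|=\frac1{(1-r)^2}.$$
So $U_\eta(x_0)=0$ is attainable exactly when $\varepsilon\ge\frac32\big(\frac{1-r}{1+r}\big)^2=\frac32(17-12\sqrt2)$. □

**Reduction to levels.** Filter outputs on $\mathrm{Bin}_H$ are constant on levels. For an edge function that is constant on levels, let $D_n$ be its value on edges whose lower end is $n$ steps above the leaves, for $0\le n<H$. In these coordinates $\nabla b=e_{H-1}$, and
$$(MD)_0=\tfrac14D_1,\qquad(MD)_n=\tfrac12D_{n-1}+\tfrac14D_n+\tfrac14D_{n+1},\qquad(MD)_{H-1}=\tfrac12D_{H-2}+\tfrac1{12}D_{H-1},$$
with $1\le n\le H-2$ in the middle formula. A polynomial $q$, with a suitable intercept, has errors $\eta_0,\dots,\eta_H$ on the levels exactly when $D=q(M)e_{H-1}$ satisfies $D_n=1+\eta_n-\eta_{n+1}$.

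Set $\chi=F_H+\frac13F_{H-1}$. By the recurrence, $(F_n(\lambda))_{n<H}$ is a left eigenvector of this level matrix, with eigenvalue $\lambda$, whenever $\chi(\lambda)=0$.

To locate these zeros, put $s=\sqrt2/3$, $A_r=|1-re^{-i\theta}|$, $A_s=|1-se^{-i\theta}|$, and
$$\Phi(\theta)=(H+1)\theta+\arg(1-re^{-i\theta})+\arg(1-se^{-i\theta}).$$
By (5), $\chi(x(\theta))=(-r)^HA_rA_s\sin\Phi/\sin\theta$. We have $\Phi(0)=0$, $\Phi(\pi)=(H+1)\pi$ and $\Phi'=H+O(1)$. For large $H$, the zeros of $\chi$ are thus the $H$ distinct points $\lambda_j=x(\theta_j)$ with $\Phi(\theta_j)=j\pi$, $1\le j\le H$. Setting $\theta_0=0$, we have
$$\theta_j=j\pi/H+O(1/H),\qquad\theta_j-\theta_{j-1}=\pi/H+O(1/H^2).\tag{6}$$

The left eigenvectors form a basis. Writing $V_D=\sum_{n<H}D_nF_n$, we obtain
$$D=q(M)e_{H-1}\iff q(\lambda_j)F_{H-1}(\lambda_j)=V_D(\lambda_j)\quad\text{for }1\le j\le H.\tag{7}$$

At $\theta=\theta_j$ we have $e^{iH\theta}(1-re^{-i\theta})=(-1)^jA_rA_s/(e^{i\theta}-s)$. Taking imaginary parts, and differentiating the formula for $\chi$, gives
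$$F_{H-1}(\lambda_j)=(-1)^{j+1}(-r)^{H-1}\frac{A_r}{A_s},\qquad F_{H-1}(\lambda_j)\chi'(\lambda_j)=\frac{2^{1-H}A_r^2\,\Phi'(\theta_j)}{\sin^2\theta_j}.\tag{8}$$

**The residue weights.** Let $\chi^*(z)=z^H\chi(1/z)$, and define
$$G(z)=\frac{\chi(z)}{\chi^*(z)}=\prod_j\frac{z-\lambda_j}{1-\lambda_jz},\qquad m_j=\frac{H^{3/2}\rho^{-H}\,\chi^*(\lambda_j)}{F_{H-1}(\lambda_j)\chi'(\lambda_j)},\qquad\|f\|_m^2=\sum_jm_j|f(\lambda_j)|^2.$$
The interpolation conditions in (7) then read
$$\frac{q(\lambda_j)}{G'(\lambda_j)}=\rho^HH^{-3/2}\,m_jV_D(\lambda_j).\tag{9}$$

**Lemma 4.** *Fix $k\ge0$. For large $H$, all $m_j$ are positive and*
$$\Big\|\sum_{l\le k}p_l(x-x_0)^l\Big\|_m\asymp\max_{l\le k}|p_l|H^{-l},$$
*with constants depending only on $k$.*

*Proof.* The polynomials $F_n^*(x)=x^nF_n(1/x)$ satisfy $F_0^*=1$, $F_1^*=2$ and $F_{n+1}^*=(2-\frac x2)F_n^*-\frac{x^2}2F_{n-1}^*$. The characteristic roots are
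$$R_\pm(x)=1-\tfrac x4\pm\sqrt{1-\tfrac x2-\tfrac{7x^2}{16}}.$$
Since $x_0>-4/7$, the radicand decreases on $[x_0,1]$, and it equals $1/16$ at $1$. Hence on $J$ we have $R_+'\le-\frac14$, $R_+\ge1$ and $0\le R_-<\min(2,R_+)$. Substitution gives $2R_+(x_0)=\rho$.

As $\chi^*=F_H^*+\frac x3F_{H-1}^*$, we have, uniformly on $J$,
$$\chi^*(x)=(1+o(1))\,R_+^H\,\frac{2-R_-}{R_+-R_-}\Big(1+\frac{x}{3R_+}\Big).$$
Together with (8), this gives a fixed continuous positive function $\omega$ on $[0,\pi]$ such that, uniformly in $j$,
$$m_j=(1+o(1))\,\omega(\theta_j)\sqrt H\,\sin^2\theta_j\,\Big(\frac{R_+(\lambda_j)}{R_+(x_0)}\Big)^H.$$

Rescale by $\tau=\sqrt H\theta$. Locally uniformly in $\tau$,
$$H(x(\theta)-x_0)\to r\tau^2/2,\qquad\big(R_+(x(\theta))/R_+(x_0)\big)^H\to e^{-\beta\tau^2}$$
for some $\beta>0$. On the whole range these quantities are bounded by $C\tau^2$ and $e^{-c\tau^2}$, respectively. By (6), the rescaled nodes have spacing $(\pi+o(1))/\sqrt H$. Convergence of Riemann sums, with this Gaussian bound on the tails, gives for each fixed $l$
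$$\sum_jm_j\big(H(\lambda_j-x_0)\big)^l\longrightarrow\frac{\omega(0)}\pi\int_0^\infty(r\tau^2/2)^l\,\tau^2e^{-\beta\tau^2}\,d\tau.$$
The limits are the moments of a positive measure with infinite support. So the Gram matrix of the functions $(H(x-x_0))^l$, $0\le l\le k$, converges to a positive definite matrix. This proves the lemma. □

**An oscillatory estimate.** We use van der Corput's lemma (Stein, 1993, Ch. VIII, §1.2). If $\varphi$ is smooth and real with $|\varphi''|\ge\Lambda>0$ on a compact interval, and $A$ is smooth, then on that interval
$$\Big|\int e^{i\varphi}A\Big|\le C\Lambda^{-1/2}\Big(\sup|A|+\int|A'|\Big)$$
with an absolute constant $C$.

**Lemma 5.** *There is a fixed polynomial $g$ with $g(x_0)\ne0$ such that, uniformly over polynomials $h$ of bounded degree and bounded coefficients,*
$$\sup_{k\ge0}\Big|\oint_{|z|=1}\frac{z^kg(z)h(z)}{G(z)}\,dz\Big|=O(H^{-1/2}).$$

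*Proof.* Write $G(e^{it})=e^{i\varphi_H(t)}$. Then $\varphi_H'(t)=\sum_j\mathcal P(\lambda_j,t)$, where $\mathcal P(\lambda,t)=(1-\lambda^2)/|e^{it}-\lambda|^2$. Let $\varphi$ be a primitive of $\frac1\pi\int_0^\pi\mathcal P(x(\theta),t)\,d\theta$. By (6), $\varphi_H'-H\varphi'=O(1)$ uniformly in $t$.

The function $\varphi'$ is periodic and real-analytic. Its $\cos t$ coefficient is $\frac2\pi\int_0^\pi x(\theta)\,d\theta=\frac12$, so it is not constant. Thus $\varphi''$ has finitely many zeros $t_*$ modulo $2\pi$, each of some finite order $l_*$. Put $g(z)=\prod(z-e^{it_*})^{l_*}$. Its zeros lie on the unit circle, so $g(x_0)\neq0$.

The integral equals $i\int_0^{2\pi}e^{i((k+1)t-H\varphi(t))}A_H(t)\,dt$, where $A_H=(gh)(e^{it})\,e^{i(H\varphi-\varphi_H)}$. Consider an interval $\sigma\le|t-t_*|\le2\sigma$ with $\sigma$ small. There
$$|H\varphi''|\ge cH\sigma^{l_*},\qquad|A_H|\le C\sigma^{l_*},\qquad|A_H'|\le C\sigma^{l_*-1}.$$
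By van der Corput's lemma, this interval contributes $O(H^{-1/2}\sigma^{l_*/2})$, which sums to $O(H^{-1/2})$ over dyadic $\sigma$. Away from the points $t_*$, the lemma gives $O(H^{-1/2})$ directly. None of these estimates depends on $k$. □

### A.4 Proof of Theorem 2

**Lower bound.** Let $q$ be feasible, and extend its level errors $\eta_0,\dots,\eta_H$ by zeros. With $D=q(M)e_{H-1}$, we have $V_D=U_\eta+O((3/4)^H)$ on $J$.

Let $h$ be the Taylor polynomial of $U_\eta$ at $x_0$ of order $\kappa=\kappa(\varepsilon)$. Its coefficients are real and uniformly bounded. Lemmas 3 and 4 and Taylor's theorem give, uniformly in $\eta$,
$$\|h\|_m\ge cH^{-\kappa},\qquad\|V_D-h\|_m=O(H^{-\kappa-1}),\qquad\|(g-g(x_0))h\|_m=O(H^{-1})\|h\|_m.$$
By Cauchy–Schwarz,
$$\sum_jm_j(V_D\,g\,h)(\lambda_j)=(g(x_0)+o(1))\,\|h\|_m^2.$$
The residue theorem and (9) now give
$$\Big|\frac1{2\pi i}\oint_{|z|=1}\frac{qgh}{G}\,dz\Big|=\rho^HH^{-3/2}\Big|\sum_jm_j(V_D\,g\,h)(\lambda_j)\Big|\ge c\rho^HH^{-3/2-2\kappa}.$$
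By Lemma 5, the left side is at most $CH^{-1/2}\|\gamma\|_1$. Hence $\|\gamma\|_1\ge c\rho^HH^{-1-2\kappa}$.

**Upper bound: choosing the errors.** Let $k=\kappa(\varepsilon^-)$. We construct level errors bounded by $\varepsilon$ such that the associated $V_D$ satisfies
$$\|V_D\|_m=O(H^{-k}),\qquad\sum_jm_jV_D(\lambda_j)\lambda_j^l=0\quad(0\le l<k).\tag{10}$$
If $k=0$, take all errors to be zero.

Otherwise choose $\eta^0$, independently of $H$, with $\|\eta^0\|_\infty<\varepsilon$ and with $U_{\eta^0}$ vanishing to order $k$ at $x_0$. Let $D^0_n=1+\eta^0_n-\eta^0_{n+1}$ for $n<H$. By Lemma 4, $\|V_{D^0}\|_m=O(H^{-k})$.

Let $p$ be the orthogonal projection of $V_{D^0}$, for the weights $m_j$, onto polynomials of degree less than $k$. Then $\|p\|_m=O(H^{-k})$. By Lemma 4, its coefficient of $(x-x_0)^l$ is $O(H^{l-k})=O(1/H)$. Hence $p=\sum_{n<k}\zeta_nF_n$ with $\zeta_n=O(1/H)$.

Set $\eta_n=\eta_n^0-\sum_{n\le l<k}\zeta_l$. For large $H$ we have $\|\eta\|_\infty\le\varepsilon$. The associated polynomial is $V_D=V_{D^0}-p$, which satisfies (10).

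**Upper bound: constructing the filter.** Define
$$Y(z)=\sum_j\frac{m_jV_D(\lambda_j)}{z-\lambda_j},\qquad Q(z)=\rho^HH^{-3/2}\,G(z)Y(z).$$
The function $Q$ is analytic on a neighborhood of the closed unit disc, has real Taylor coefficients $Q_l$, and satisfies (9).

Let $|z|=1$ and $x\in J$. Each of $(z-x)^{-1}$ and $(z-x)^{-2}$ is a polynomial in $x$ of degree less than $k$, plus a uniform error $O(|x-x_0|^k)$. By (10), Cauchy–Schwarz and Lemma 4,
$$|Y(z)|+|Y'(z)|\le C\,\|V_D\|_m\,\|(x-x_0)^k\|_m=O(H^{-2k}).$$
On the unit circle $|G|=1$ and $|G'|=O(H)$. So $|Q|$ and $|Q'|/H$ are both $O(\rho^HH^{-3/2-2k})$ there. Cauchy–Schwarz and Parseval's identity give
$$\sum_l|Q_l|\le\Big(\sum_{l\ge0}\frac1{1+l^2/H^2}\Big)^{1/2}\Big(\sum_{l\ge0}(1+l^2/H^2)Q_l^2\Big)^{1/2}=O\big(\rho^HH^{-1-2k}\big).$$

To obtain a polynomial, truncate $Q$ at degree $L$ and add the Lagrange interpolant of the discarded tail at $\lambda_1,\dots,\lambda_H$. The result satisfies (9) exactly, so it is feasible. For fixed $H$, the coefficient norm of the added interpolant tends to zero as $L\to\infty$. This proves the upper bound.

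The remaining assertions follow from Lemma 3, since $\kappa$ is finite, integer-valued and nondecreasing. □

### A.5 Proof of Theorem 3

The tree has $2^{H+1}-2$ edges, and $\|\nabla b\|_2=\sqrt2$. By (1) and the symmetry of $M$,
$$(1-2\varepsilon)\sqrt{2^{H+1}-2}\le\|q(M)\nabla b\|_2\le\sqrt2\max_{[-1,1]}|q|.$$
This is the lower bound.

For the upper bound take $D=\mathbf 1$. The polynomial $V_D$ is bounded on $J$ uniformly in $H$, and $|F_{H-1}(\lambda_j)|\asymp2^{-H/2}$ by (8). The values $q(\lambda_j)$ prescribed by (7) are therefore $O(2^{H/2})$.

Extend these values to a continuous function on $[-1,1]$ with the same bound, and approximate it uniformly by polynomials. Correct the errors at the $H$ nodes by Lagrange interpolation. For fixed $H$ the corrections tend uniformly to zero. This gives a polynomial with zero error and $\max_{[-1,1]}|q|=O(2^{H/2})$. □
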